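# Covering finite stochastic partial-monitoring games by easy regions

Claude

*Autonomous unpublished manuscript*

## Abstract

A hard partial-monitoring game becomes easy when the opponent is confined to a suitable region of the strategy space. We ask how many easy regions are needed to cover the whole space, or equivalently, how much advice about the opponent buys $\sqrt T$ regret. For every globally observable game with a loss matrix in general position, the answer is a topological chromatic number built from the locally observable sets of actions. With that many regions the regret is $O(\sqrt{T\log T})$, and with fewer it is polynomially larger. For Dynamic Pricing with $N$ prices the number is $\lceil N/2\rceil$. For games built from triangle-free graphs it equals Lovász's topological bound on the chromatic number. In general it cannot be computed: whether four easy regions suffice is undecidable.

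## 1. Introduction

A finite stochastic partial-monitoring game $G$ consists of a loss matrix $L\in[0,1]^{N\times M}$ and a feedback matrix $H$ of the same shape, whose entries are symbols. The learner knows both. The opponent secretly fixes a *strategy* $p$ in the probability simplex $\Delta_M$. In round $t$ the learner picks an action $I_t$ and an outcome $j$ is drawn afresh from $p$. The learner pays $L[I_t,j]$ but sees only $H[I_t,j]$.

Let $\ell_i$ be row $i$ of $L$. The *gap* of action $i$ and the *regret* of an algorithm $\mathcal A$ are
$$\delta_i(p)=\ell_i^\top p-\min_{i'}\ell_{i'}^\top p,\qquad R_T(\mathcal A,p)=\mathbb E\sum_{t=1}^T\delta_{I_t}(p).$$
A *region* is any set $D\subseteq\Delta_M$. Its minimax regret is $R_T(D)=\inf_{\mathcal A}\sup_{p\in D}R_T(\mathcal A,p)$. We call $D$ *easy* if $R_T(D)=\widetilde O(\sqrt T)$.

Bartók, Zolghadr & Szepesvári (2012) showed that a game with minimax regret of order $T^{2/3}$ still has large easy regions: any set that keeps away from certain "dangerous" boundaries is easy. Such regions never cover the simplex, because they all miss those boundaries. Other easy regions do reach them, for example the set on which a given action is optimal. This raises a question:

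> How many easy regions does it take to cover $\Delta_M$?

We denote the answer by $\kappa(G)$. An adviser who knows $p$ must send $\lceil\log_2\kappa(G)\rceil$ bits, as a function of $p$, to make the game easy. Equivalently, $\kappa(G)$ is the size of the smallest collection of algorithms such that every opponent is handled at rate $\widetilde O(\sqrt T)$ by one of them. We also study
$$R_T^{(k)}=\inf_{D_1\cup\dots\cup D_k=\Delta_M}\ \max_j R_T(D_j),$$
where the cover may depend on $T$.

### 1.1. Related work

The case $k=1$ is the classification theorem: the minimax regret is $0$ or of order $\sqrt T$, $T^{2/3}$ or $T$, and linear programming decides which (Bartók et al., 2011; 2014; Lattimore & Szepesvári, 2019).

Much is also known about a single, given restriction on the opponent. Kirschner et al. (2023) treat convex parameter sets and use a local observability condition for sets of actions, close to Definition 2 below. Lattimore (2022) characterizes regret exponents for infinite outcome spaces. Foster et al. (2023) bound the regret of general model classes. These results evaluate a given class of opponents, whereas we must optimize over all ways of dividing the simplex. We know of no earlier result on that problem.

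Shufaro et al. (2025) trade regret against mutual information in a Bayesian setting. The preprint arXiv:2612.30808 relates graph coloring to the number of extra feedback signals needed by a greedy learner under deterministic feedback.

Using topology to count the cases an algorithm must distinguish goes back to Smale (1987). In learning theory, topological covers appear in work on list replicability (Chase et al., 2023; Blondal et al., 2025). Our examples use the method of Lovász (1978) and an undecidability theorem of Čadek et al. (2014).

### 1.2. Contributions

We associate with every globally observable game a number $\chi(G)$, defined by a coloring problem involving neither probability nor the horizon. We prove that $\chi(G)$ regions always suffice for $O(\sqrt{T\log T})$ regret (Theorem 1). If $L$ is in general position, fewer regions force regret $\Omega(T^{1/2+\gamma})$ for some $\gamma>0$ (Theorem 2). Hence $\kappa(G)=\chi(G)$.

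General position holds for almost every $L$ and for Dynamic Pricing, and it places no condition on $H$. Without it we prove only the upper bounds.

In Section 5 we solve Dynamic Pricing for every $k$, identify $\kappa$ with Lovász's bound on a family of games, and prove that $\kappa$ is not computable. We also show that $R_T^{(k)}$ can have any of the exponents $2/3,\,4/7,\,8/15,\dots$, so $\gamma$ must depend on the game.

## 2. Definitions and notations

We first recall the standard notions. The *cell* of action $i$ is the polytope $\mathcal C_i=\{p:\delta_i(p)=0\}$. Let $\mathcal P$ contain one action for each distinct cell of dimension $M-1$, and let $n=|\mathcal P|$. These cells cover $\Delta_M$. We write $\delta(p)=(\delta_v(p))_{v\in\mathcal P}$.

The *signal matrix* $S_i$ is the 0/1 matrix for which $S_ip$ is the distribution of the feedback of action $i$. Throughout, the game is *globally observable*: every $\ell_i-\ell_{i'}$ lies in $\sum_l\operatorname{Im}S_l^\top$.

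Unmarked norms are Euclidean. The positive constants $c,C$, and those implied by asymptotic notation, depend only on the game.

**Definition 1** (Point-local games, after Bartók et al., 2012). *For nonempty $\tau\subseteq\mathcal P$ let $\mathcal C_\tau=\bigcap_{a\in\tau}\mathcal C_a$. We call $\tau$ a point-local game if $\mathcal C_\tau\ne\emptyset$. The family of point-local games is $\mathcal K$, and $K$ is the largest size of one.*

**Definition 2** (Locally observable sets). *For nonempty $\tau\subseteq\mathcal P$ let*
$$\tau^+=\{i\le N:\mathcal C_\tau\subseteq\mathcal C_i\},\qquad W_\tau=\sum_{i\in\tau^+}\operatorname{Im}S_i^\top .$$
*We call $\tau$ locally observable if $\ell_a-\ell_b\in W_\tau$ for all $a,b\in\tau$. The family of such sets is $\mathcal L$.*

For a pair of neighboring actions this is the usual definition. The family $\mathcal L$ contains the singletons. Since $W_\tau$ grows with $\tau$, it also contains the union of any two members that intersect. A family with these two properties is called a *building set* (Postnikov, 2009).

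It follows that the maximal members of $\mathcal L$ inside a set $\tau$ partition $\tau$. We call them the *blocks* of $\tau$. By global observability, every nonempty set outside $\mathcal K$ belongs to $\mathcal L$.

**Definition 3** (Chromatic number of a game). *Let*
$$Z=\{(z,a)\in[0,1]^{\mathcal P}\times\mathcal P:\ z_a=0\}.$$
*The points $(z,a)$ and $(z,b)$ of $Z$ conflict if $a$ and $b$ lie in different blocks of $\{v:z_v=0\}$. The number $\chi(G)$ is the least number of closed sets, none containing a conflicting pair, that cover $Z$.*

One should read $z$ as a vector of gaps and $a$ as an optimal action. We refer to the covering sets as *colors*; a point may have several. Closedness makes the problem topological, because colors cannot be reassigned abruptly as $z$ moves.

**Definition 4** (General position). *The game is in general position if every $\tau\in\mathcal K$ equals $\{v\in\mathcal P:\delta_v(p_\tau)=0\}$ for some strategy $p_\tau$ of full support.*

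This holds for Lebesgue-almost every $L$. Indeed, for generic $L$ and any $p$, the differences between one optimal loss vector and the others are linearly independent on the support of $p$. The corresponding loss differences can therefore be given any small values while $p$ is pushed into the interior.

The strength of a conflict is measured by
$$\beta_{ab}(z)=\min\Big\{1,\ \min_{\sigma\in\mathcal L:\ a,b\in\sigma}\ \max_{v\in\sigma}z_v\Big\}.$$
The points $(z,a),(z,b)\in Z$ conflict exactly when $\beta_{ab}(z)>0$. The function $\beta_{ab}$ is 1-Lipschitz for $\|\cdot\|_\infty$, and
$$\beta_{ab}(z)\ge\max(z_a,z_b),\qquad \beta_{av}(z)\le\max(\beta_{ab}(z),\beta_{bv}(z)).\tag{1}$$

It is enough to color a part of $Z$.

**Lemma 1.** *Let $\mathcal M$ be a family of nonempty subsets of $\mathcal P$ that is closed under taking nonempty subsets and contains every nonempty set outside $\mathcal L$. If the closed set*
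$$Z_{\mathcal M}=\{(z,a)\in Z:\{v:z_v<1\}\in\mathcal M\}$$
*is covered by $k$ closed conflict-free sets, then $\chi(G)\le k$.*

*Proof.* Let $r(z)=\min\{1,\min_{\emptyset\ne\sigma\notin\mathcal M}\max_{v\in\sigma}z_v\}$. On the open set $\{r>0\}$, the map $(z,a)\mapsto(\min(1,z/r(z)),a)$ is continuous, takes values in $Z_{\mathcal M}$ and preserves the zero set of $z$. Pull the colors back along it. Where $r(z)=0$, the zero set belongs to $\mathcal L$ and there are no conflicts, so we give these points all colors. ∎

## 3. The proposed algorithm

The construction has two parts: a division of the simplex into regions, and a learner for each region.

Fix a cover $F_1,\dots,F_\chi$ as in Definition 3. A first attempt is to assign $p$ the color of $(\delta(p),a)$, where $a$ is optimal. But the learner knows the gaps only approximately, so the colors need a safety margin. For each $w>0$ there is $\rho(w)>0$ such that
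$$(y,a),(y',b)\in F_j\ \text{ and }\ \beta_{ab}(y)\ge w/2\quad\Longrightarrow\quad\|y-y'\|_\infty>\rho(w).\tag{2}$$
Otherwise, compactness would produce a conflicting pair in some $F_j$. However, $\rho(w)$ may tend to zero arbitrarily fast with $w$. We therefore magnify weak conflicts to one of $n$ fixed strengths before reading off the color.

Let $1\ge w_1\ge\dots\ge w_n>0$ be weights, and put $w_{n+1}=0$. For $(z,a)\in Z$, let $s_1\ge\dots\ge s_n$ be the numbers $\beta_{av}(z)$, $v\in\mathcal P$, in decreasing order. Define $\Phi(z,a)=(y,a)$ by
$$y_v=\min\Big\{1,\ z_v+\sum_{j=1}^n w_j\,\frac{z_v}{\max(s_j,\beta_{av}(z))}\Big\},\tag{3}$$
with $0/0=0$. By (1), each quotient lies in $[0,1]$. Since $y\ge z$ and $y_a=0$, the map $\Phi$ sends $Z$ into $Z$ and $Z_{\mathcal K}$ into $Z_{\mathcal K}$.

Choose $w_1=1$ and $w_{m+1}=\min\{w_m,\rho(w_m)/(2n)\}$ for $m<n$. For each $p$ fix an optimal action $a(p)\in\mathcal P$. The regions are
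$$D_j=\{p:\ \Phi(\delta(p),a(p))\in F_j\},\qquad j=1,\dots,\chi.\tag{4}$$

The learner keeps a confidence set $Q$ inside its region. Write $\lambda_i(Q)=\sup_{q\in Q}\delta_i(q)$. If action $i$ has been played $T_i$ times and $p\in Q$, then $T_i\lambda_i(Q)$ bounds the regret it has caused. The learner plays the action with the smallest such bound, in the spirit of regret balancing (Abbasi-Yadkori et al., 2020).

---

**Algorithm 1**

**Input:** $L$, $H$, a region $D$.

Play each action once. Then, for $t=N+1,N+2,\dots$:

1. Let $T_i$ be the number of plays of action $i$ so far, and $\hat\nu_i$ the empirical distribution of its feedback.
2. Set $Q\leftarrow\{q\in D:\|S_iq-\hat\nu_i\|_\infty\le\sqrt{2\log t/T_i}\text{ for all }i\}$.
3. If $Q=\emptyset$, play any action. Otherwise play $I_t\in\arg\min_iT_i\lambda_i(Q)$.

---

**Computational complexity.** Neither the regions nor the algorithm use the horizon. We make no claim of efficiency. Theorem 4 will show that no procedure can find a smallest cover for every game.

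## 4. Analysis of the algorithm

We begin with the upper bounds.

**Theorem 1.** *Let $G$ be globally observable.*

*(a) On each of the $\chi(G)$ regions (4), Algorithm 1 has regret $O(\sqrt{T\log T})$, uniformly over the region.*

*(b) There is a cover by $K$ regions on each of which Algorithm 1 has regret $O(\log T)$, uniformly over the region.*

The proof uses two lemmas. Call a nonempty set $Q\subseteq\Delta_M$ *$(B,T)$-ambiguous* if, for all actions $i$ and all $q,q'\in Q$,
$$\lambda_i(Q)>\frac BT,\qquad\|S_i(q-q')\|_\infty^2\le\frac{8\lambda_i(Q)\log T}{B}.\tag{5}$$

**Lemma 2.** *If $D$ has no $(B,T)$-ambiguous subset, then Algorithm 1 has regret at most $N(B+M+1)$ at time $T$ against every $p\in D$.*

*Proof.* By Hoeffding's inequality and a union bound over actions, symbols and counts, $p\notin Q$ in round $t$ with probability at most $2NMt^{-3}$. Such rounds and the initialization contribute at most $NM+N$.

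In any other round $t\le T$ we have $\min_iT_i\lambda_i(Q)\le B$, since otherwise $Q$ would satisfy (5). The chosen action thus has $T_i\delta_i(p)\le B$. Hence each action contributes at most $B$ over these rounds. ∎

**Lemma 3.** *Fix any weights in (3). Let $\lambda\in[0,1]^{\mathcal P}$ and $a,b\in\mathcal P$ satisfy $\beta:=\beta_{ab}(\lambda)>0$, and put $\mu_v=\max(\beta,\beta_{av}(\lambda))$. Let $0<\eta<1$, and let $(z,a),(z',b)\in Z$ satisfy*
$$|z_v-\lambda_v|\le\eta\mu_v,\qquad|z'_v-\lambda_v|\le\eta\mu_v\qquad(v\in\mathcal P).$$
*Write $(y,a)=\Phi(z,a)$ and $(y',b)=\Phi(z',b)$. Then for some $m\le n$,*
$$\beta_{ab}(y)\ge w_m-3n\eta,\qquad\|y-y'\|_\infty\le6n\eta+nw_{m+1}.$$

*Proof.* By (1), we also have $\mu_v=\max(\beta,\beta_{bv}(\lambda))$, so the hypotheses are symmetric in the two points.

The functions $f_\pm(t)=t\pm\eta\max(\beta,t)$ are increasing. Let $\sigma\in\mathcal L$ contain $a$, and put $t=\max_\sigma\lambda$. Every $u\in\sigma$ has $\mu_u\le\max(\beta,t)$, so $f_-(t)\le\max_\sigma z\le f_+(t)$. Taking minima gives
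$$f_-(\beta_{av}(\lambda))\le\beta_{av}(z)\le f_+(\beta_{av}(\lambda)).$$
The same relation holds between the order statistics of these numbers.

Let $t_1\ge\dots\ge t_n$ be the numbers $\mu_v$, and let $m=1+|\{v:\mu_v>\beta\}|$. Since $\beta_{ab}(\lambda)=\beta$, we have $m\le n$ and $t_m=\beta$. For $j\le m$, the $j$-th largest $\beta_{av}(\lambda)$ is $t_j$. Thus the $j$-th denominator in (3) is within a factor $1\pm\eta$ of $\max(t_j,\mu_v)$. The $j$-th quotient is at most 1, so it is within $2\eta$ of $\lambda_v/\max(t_j,\mu_v)$. Put
$$\bar y_v=\min\Big\{1,\ \lambda_v+\sum_{j\le m}w_j\frac{\lambda_v}{\max(t_j,\mu_v)}\Big\}.$$
Then $y_v$, and by symmetry $y_v'$, lies in $[\bar y_v-3n\eta,\ \bar y_v+3n\eta+nw_{m+1}]$. This proves the second inequality.

For the first, let $\sigma\in\mathcal L$ contain $a$ and $b$, and let $v$ maximize $\lambda$ on $\sigma$. Then $\mu_v=\lambda_v\ge t_m$, so $\bar y_v\ge w_m$. Hence $\max_\sigma y\ge w_m-3n\eta$. ∎

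*Proof of Theorem 1.* (a) Fix $\eta>0$ with $12n\eta\le\min\{w_n,\rho(w_1),\dots,\rho(w_n)\}$. Let $B=C_1\sqrt{T\log T}$ for a large constant $C_1$. Suppose that $Q\subseteq D_j$ is $(B,T)$-ambiguous. Write $\lambda_i=\lambda_i(Q)$ and $\lambda=(\lambda_v)_{v\in\mathcal P}$. The two conditions in (5) give
$$\|S_i(q-q')\|_\infty\le\sqrt8\,\lambda_i/C_1\qquad(q,q'\in Q).$$

For $i\in\sigma^+$ we have $\delta_i\le C\sum_{v\in\sigma}\delta_v$ on $\Delta_M$. Indeed, both sides are affine and nonnegative on each cell, and the left side vanishes at every vertex where the right side does. Hence $\lambda_i\le Cn\max_\sigma\lambda$.

Now expand $\ell_u-\ell_v$ in $W_\sigma$ for each $\sigma\in\mathcal L$ containing $u,v$. Expand it also by global observability, using $\lambda_i\le1$. For large $C_1$ we obtain
$$|(\ell_u-\ell_v)^\top(q-q')|\le\eta\,\beta_{uv}(\lambda)\qquad(u,v\in\mathcal P,\ q,q'\in Q).\tag{6}$$

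Choose $q,q'\in Q$ maximizing $\beta=\beta_{a(q)a(q')}(\lambda)$, and write $a=a(q)$, $b=a(q')$. Then $\beta\ge\lambda_a>0$. Define $\mu_v$ as in Lemma 3. For any $r,r'\in Q$, inequalities (6) and (1) give
$$\delta_v(r)-\delta_v(r')\le(\ell_v-\ell_{a(r)})^\top(r-r')\le\eta\,\beta_{v\,a(r)}(\lambda)\le\eta\mu_v.$$
Taking the supremum over $r$ shows that $|\delta_v(r')-\lambda_v|\le\eta\mu_v$ for all $r'\in Q$.

Lemma 3 therefore applies to $(\delta(q),a)$ and $(\delta(q'),b)$. Their images lie in $F_j$ and satisfy $\beta_{ab}(y)\ge w_m/2$ and $\|y-y'\|_\infty\le\rho(w_m)$. This contradicts (2), and Lemma 2 gives the bound.

(b) No point lies in more than $K$ of the compact sets $X_a=\delta(\mathcal C_a)$, $a\in\mathcal P$. We claim that any such family can be written as $X_a=\bigcup_{j\le K}X_{a,j}$, where for each $j$ the sets $X_{a,j}$ are compact and pairwise disjoint.

The intersections $\bigcap_{a\in\tau}X_a$ with $|\tau|=K$ are pairwise disjoint. Choose open neighborhoods $U_\tau$ of them with disjoint closures, and pick $a_\tau\in\tau$. Set $X_{a,K}=X_a\cap\bigcup_{a_\tau=a}\overline{U_\tau}$. No point lies in $K$ of the compact remainders $X_a\setminus\bigcup_{a_\tau=a}U_\tau$, so the claim follows by induction.

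Let $D_j=\{p:\delta(p)\in\bigcup_aX_{a,j}\}$ and $B=C_1\log T$. If $Q\subseteq D_j$ is ambiguous, then $\delta(Q)$ has diameter at most $C/\sqrt{C_1}$ by global observability. For large $C_1$ it lies in a single $X_{a,j}$. Then $\lambda_a(Q)=0$, contrary to (5). ∎

The next theorem shows that neither number of regions can be reduced.

**Theorem 2.** *Let $G$ be globally observable and in general position. Put $J=2n^2+2n+1$ and $\gamma=2^{-J-2}$.*

*(a) If $k<\chi(G)$, then $R_T^{(k)}=\Omega(T^{1/2+\gamma})$.*

*(b) If $k<K$, then $R_T^{(k)}=\Omega(\sqrt T)$.*

We use the following form of the standard two-point method.

**Lemma 4.** *Let $B\ge1$ and $0<c\le 1$. Let $q,q'$ be strategies with all coordinates at least $c$, and put $\lambda_i=\delta_i(q)+\delta_i(q')$. Suppose that for all actions $i$,*
$$\lambda_i\ge cB/T,\qquad B\|S_i(q-q')\|^2\le C\lambda_i.$$
*Then $R_T(\{q,q'\})\ge c'B$, where $c'>0$ depends only on $c$ and $C$.*

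*Proof.* Stop any algorithm when $\sum_t\lambda_{I_t}$ first reaches $cB$. This happens by round $T$, and the sum is then at most $3B$. A play of $i$ contributes relative entropy at most $\|S_i(q-q')\|^2/c$. So the laws $P,P'$ of the stopped history under $q,q'$ have relative entropy at most $3C/c$.

Let $E$ be the event that the stopped sum of $\delta_{I_t}(q)$ is at least $cB/2$. Outside $E$, the stopped sum of $\delta_{I_t}(q')$ is at least $cB/2$. The Bretagnolle–Huber inequality (Lattimore & Szepesvári, 2020, Theorem 14.2) gives $P(E)+P'(E^c)\ge\frac12e^{-3C/c}$. ∎

To prove Theorem 2(a), we attach a strategy to each point of $Z_{\mathcal K}$ so that nearly conflicting points receive strategies satisfying Lemma 4. The obstacle is that a third near-optimal action may cheaply distinguish two actions from different blocks. We make such actions expensive through successive perturbations. Each is too small to be detected cheaply by the actions that earlier ones have made expensive.

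*Proof of Theorem 2.* **Step 1: geometry.** For $\tau\in\mathcal K$, the map $h\mapsto(\ell_v^\top h)_{v\in\tau}$ from $\mathbf 1^\perp$ to $\mathbb R^\tau/\mathbb R\mathbf 1$ is onto. Otherwise $\sum_{v\in\tau}c_v\delta_v$ would be constant on $\Delta_M$ for some nonzero coefficient vector with $\sum_vc_v=0$. But this function is zero at $p_\tau$ and negative at $p_{\{v:c_v>0\}}$.

Let $\pi_\tau$ be the orthogonal projection onto $W_\tau^\perp\subseteq\mathbf 1^\perp$. Choose $h_\tau\in\mathbf 1^\perp$ such that $\ell_v^\top h_\tau-\|\pi_\tau\ell_v\|^2$ is the same for all $v\in\tau$. For $a\in\mathcal P$ put $u_{\tau,a}=h_\tau-2\pi_\tau\ell_a$. Then
$$(\ell_v-\ell_a)^\top u_{\tau,a}=\|\pi_\tau(\ell_v-\ell_a)\|^2\qquad(a,v\in\tau),\tag{7}$$
$$u_{\tau,a}-u_{\tau,b}=2\pi_\tau(\ell_b-\ell_a)\in\ker S_i\qquad(a,b\in\mathcal P,\ i\in\tau^+).\tag{8}$$

By the minimax theorem, every action $i$ has a probability vector $\alpha$ on $\mathcal P$ with $\ell_i\ge\sum_v\alpha_v\ell_v$ coordinatewise. In particular, a common lower bound on $\delta_v(q)+\delta_v(q')$ for $v\in\mathcal P$ holds for all actions.

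Moreover, if the coordinates of $q$ are bounded below by a positive constant, then
$$i\notin\tau^+\quad\Longrightarrow\quad\delta_i(q)\ge c\min\Big\{1,\min_{v\in\mathcal P\setminus\tau}\delta_v(q)\Big\}.\tag{9}$$
Indeed, if $\ell_i\neq\sum_v\alpha_v\ell_v$, then $\delta_i(q)\ge c$. Otherwise $\delta_i=\sum_v\alpha_v\delta_v$, and $i\notin\tau^+$ forces $\alpha_v>0$ for some $v\notin\tau$.

**Step 2: the strategies.** Let $B=T^{1/(2-2^{-J})}\ge T^{1/2+\gamma}$ and $\varepsilon_j=B^{2^{-j}-1}$. Then
$$B\varepsilon_{j+1}^2=\varepsilon_j,\qquad\varepsilon_{j+1}=o(\varepsilon_j),\qquad\varepsilon_J=B/T.$$
From now on $T$ is large. All estimates are uniform in the points considered.

Write $A(q,t)=\{v\in\mathcal P:\delta_v(q)\le t\}$. By compactness, $A(q,t)\in\mathcal K$ for all $q$ once $t$ is small. For $(y,a)\in Z_{\mathcal K}$ define
$$q_1=\int_0^1p_{\{v:y_v\le s\}}\,ds,\qquad q_{j+1}=q_j+\varepsilon_{j+1}\int_1^2u_{A(q_j,s\varepsilon_j),\,a}\,ds,\qquad\Psi(y,a)=q_J.$$
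The point $q_1$ is Lipschitz in $y$, lies in $\mathcal C_a$, and satisfies $\delta_v(q_1)\ge cy_v$. All the $q_j$ are strategies with coordinates at least $c$.

Suppose that $a$ is optimal at $q_j$. If $\delta_v(q_j)\le\varepsilon_j$, then (7) gives
$$(\ell_v-\ell_a)^\top q_{j+1}=\delta_v(q_j)+\varepsilon_{j+1}\int_1^2\|\pi_{A(q_j,s\varepsilon_j)}(\ell_v-\ell_a)\|^2\,ds.\tag{10}$$
For every other $v\in\mathcal P$ the left side is $(1+o(1))\delta_v(q_j)$. By induction, $a$ is optimal at every $q_j$, and
$$\delta_v(q_l)\ge\tfrac12\delta_v(q_j)\qquad(v\in\mathcal P,\ j\le l\le J).\tag{11}$$

In Steps 3–5 we prove the following.

**Claim.** *Let $1\le r\le2n^2$, and let $(y,a),(y',b)\in Z_{\mathcal K}$ satisfy*
$$\beta_{ab}(y)\ge\varepsilon_r/2,\qquad\|y-y'\|_\infty\le(n+1)\varepsilon_{r+2n}.$$
*Then $R_T(\{\Psi(y,a),\Psi(y',b)\})\ge c'B$.*

Let $q_j,q_j'$ be the two sequences. Put $d=\max_{j\le J}\|q_j-q_j'\|$ and $\lambda_i=\delta_i(q_J)+\delta_i(q'_J)$.

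**Step 3: the sequences separate.** Let $U_j=A(q_j,2\varepsilon_j)$. By (11), $U_{j+1}\subseteq A(q_j,\varepsilon_j)\subseteq U_j$. Among the $n+1$ nonempty nested sets $U_{r+1},U_{r+3},\dots,U_{r+2n+1}$, two consecutive ones coincide. Say $U_j=U_{j+2}=\tau$, where $r<j<r+2n$. Then $A(q_j,s\varepsilon_j)=\tau$ for all $s\in[1,2]$.

We have $\tau\in\mathcal L$. Otherwise some $v\in\tau$ has $\pi_\tau(\ell_v-\ell_a)\ne0$. Then (10) and (11) give $\delta_v(q_{j+2})\ge c\varepsilon_{j+1}$, contrary to $v\in U_{j+2}$.

Also $a\in\tau$ and, by (11), $\max_\tau y=O(\varepsilon_j)<\beta_{ab}(y)$. Hence $b\notin\tau$. So $\delta_b(q_j)>2\varepsilon_j$ while $\delta_b(q_j')=0$, which gives
$$d\ge c\,\varepsilon_{r+2n-1}.\tag{12}$$

**Step 4: every action is costly at one of the two strategies.** Write $A_{j,s}=A(q_j,s\varepsilon_j)$ and $A'_{j,s}=A(q'_j,s\varepsilon_j)$. Let $e_0=q_1-q_1'$, and for $1\le j<J$ let
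$$x_j=2\varepsilon_{j+1}\int_1^2\pi_{A_{j,s}}(\ell_b-\ell_a)\,ds,\qquad e_j=\varepsilon_{j+1}\int_1^2\big(u_{A_{j,s},b}-u_{A'_{j,s},b}\big)\,ds.$$
By (8),
$$q_l-q_l'=e_0+\sum_{1\le j<l}(x_j+e_j).\tag{13}$$
The sets $A_{j,s}$ and $A'_{j,s}$ differ only for $s$ in a set of measure $O(\min(1,d/\varepsilon_j))$. Also $\|e_0\|=O(\varepsilon_{r+2n})$. Using (12) for $e_0$, we get
$$\|e_j\|=o(d),\qquad B\|e_j\|^2=O(d)\qquad(0\le j<J).\tag{14}$$
Consequently some $j$ has $\|x_j\|\ge d/(2J)$. For this $j$ we have $d=O(\varepsilon_{j+1})$.

Let $v\in\mathcal P$. If $\delta_v(q_j)$ or $\delta_v(q'_j)$ exceeds $\varepsilon_j$, then $\lambda_v\ge\varepsilon_j/2\ge d$ by (11). Otherwise (10) applies to both sequences. Replacing $A'_{j,s}$ by $A_{j,s}$ costs $o(d)$, so
$$\delta_v(q_{j+1})+\delta_v(q'_{j+1})\ge\frac{\varepsilon_{j+1}}2\int_1^2\|\pi_{A_{j,s}}(\ell_a-\ell_b)\|^2\,ds-o(d)\ge c\|x_j\|-o(d).$$
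The last step holds because the norm in the integrand ranges over a fixed finite set. By (11), $\lambda_v\ge cd$ in this case too. By Step 1 and (12), every action $i$ satisfies
$$\lambda_i=\Omega(d)=\Omega(B/T).\tag{15}$$

**Step 5: no action distinguishes the two strategies cheaply.** Fix an action $i$ and consider the terms of (13) with $l=J$. By (14) and (15), $B\|S_ie_j\|^2=O(\lambda_i)$.

If $i\in A_{j,s}^+$ for all $s$, then $S_ix_j=0$ by (8). Otherwise (9) and (11) give $\lambda_i\ge c\varepsilon_j=cB\varepsilon_{j+1}^2$, so $B\|S_ix_j\|^2=O(\lambda_i)$.

Summing gives $B\|S_i(q_J-q_J')\|^2=O(\lambda_i)$. Lemma 4 now proves the Claim.

**Step 6: from regions to colors.** Suppose that $D_1,\dots,D_k$ cover $\Delta_M$ and $R_T(D_j)<c'B$ for all $j$. Define $\Phi$ with the weights $w_m=\varepsilon_{2nm}$, $m\le n$. Let $F_j$ be the closure of
$$\{(z,a)\in Z_{\mathcal K}:\Psi(\Phi(z,a))\in D_j\}.$$
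These closed sets cover $Z_{\mathcal K}$.

Suppose that $F_j$ contains a conflicting pair $(\lambda,a),(\lambda,b)$. For every $\eta\in(0,1)$, the displayed set then contains points $(z,a),(z',b)$ satisfying the hypotheses of Lemma 3. For small $\eta$, their images under $\Phi$ satisfy the hypotheses of the Claim with $r=2nm$. Thus $R_T(D_j)\ge c'B$, a contradiction. By Lemma 1, $\chi(G)\le k$. This proves (a).

For (b), take $\tau\in\mathcal K$ with $|\tau|=K$. By Step 1, each $a\in\tau$ has a vector $g_a\in\mathbf 1^\perp$ with $(\ell_v-\ell_a)^\top g_a=1$ for all $v\in\tau\setminus\{a\}$. At $p_\tau+T^{-1/2}g_a$, every action of $\mathcal P\setminus\{a\}$ has gap at least $T^{-1/2}$. Two of these $K$ strategies share a region, and Lemma 4 applies to them with $B=\sqrt T$. ∎

Combining the two theorems with the $\widetilde O(T^{2/3})$ bound for globally observable games (Bartók et al., 2012, Corollary 2) gives our main result.

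**Corollary 1.** *If $G$ is globally observable and in general position, then $\kappa(G)=\chi(G)\le K$, and $R_T^{(k)}$ behaves as follows.*

| Number of regions | $R_T^{(k)}$ |
|---|---|
| $k<\chi(G)$ | $\Omega(T^{1/2+\gamma})$ and $\widetilde O(T^{2/3})$ |
| $\chi(G)\le k<K$ | $\widetilde\Theta(\sqrt T)$ |
| $k\ge K$ | $O(\log T)$ |

*Remark 1.* We have $\chi(G)=1$ exactly when every pair belongs to $\mathcal L$. In general position the pairs in $\mathcal K$ are the neighboring pairs. So for $k=1$ we recover the local observability criterion that separates easy games from hard ones.

## 5. Examples

### 5.1. Dynamic Pricing

Here $N=M$. Against valuation $j$, price $i$ loses $j-i$ if $i\le j$, and a constant $\theta>0$ otherwise. The feedback is whether $i\le j$. Rescaling the losses to $[0,1]$ changes nothing below.

**Corollary 2.** *In Dynamic Pricing, $\kappa=\lceil N/2\rceil$. Moreover, $R_T^{(k)}$ is $\widetilde\Theta(T^{2/3})$ for $k<\lceil N/2\rceil$, is $\widetilde\Theta(\sqrt T)$ for $\lceil N/2\rceil\le k<N$, and is zero for $k\ge N$.*

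*Proof.* The linear forms $x_i=p_i+\dots+p_N$ are a basis, and for $a<b$,
$$(\ell_b-\ell_a)^\top p=\theta x_a-\sum_{a<l<b}x_l-(1+\theta)x_b.$$
All prices tie at the full-support strategy $x_i=(\theta/(1+\theta))^{i-1}$. The differences between consecutive losses are an invertible affine function of $(x_2,\dots,x_N)$. Hence the game is in general position, $K=N$, and $\tau^+=\tau$.

The space $W_\tau$ is spanned by $x_1$ and the $x_i$ with $i\in\tau$. So for $a,b\in\tau$, we have $\ell_b-\ell_a\in W_\tau$ exactly when $\tau$ contains all prices between them. In particular, giving $(z,a)$ the color $\lceil a/2\rceil$ shows that $\chi\le\lceil N/2\rceil$.

Now let $\tau$ be the set of odd prices, and consider $p_\tau+T^{-1/3}u_{\tau,a}$ for $a\in\tau$. At this strategy, every other odd price has gap $\Omega(T^{-1/3})$ by (7), and every even price has gap $\Omega(1)$. By (8), odd prices cannot distinguish these strategies. If $k<|\tau|$, two of them share a region, and Lemma 4 applies with $B=T^{2/3}$.

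For $k\ge N$, take the cells as regions. Corollary 1 gives the remaining bounds. ∎

### 5.2. Comparison games

In Dynamic Pricing, $\kappa$ is the largest number of blocks in a point-local game. To show that this fails in general, we first realize an arbitrary pattern of local observability.

**Lemma 5.** *From any building set $\mathcal B$ on a finite set $V$ one can construct a globally observable game in general position, with rational losses, such that $\mathcal P=V$ and $\mathcal L=\mathcal B$.*

*Proof.* The outcomes are the vectors $\xi\in\{0,\frac12\}^V$. Each $\sigma\in\mathcal B$ is an action. Its loss is the average of $\xi$ over $\sigma$, and its feedback is $(\xi_u-\xi_v)_{u,v\in\sigma}$. One further action has loss 1 and reveals $\xi$.

The singletons form $\mathcal P$. Product distributions show that the game is in general position and that $\tau^+=\{\sigma\in\mathcal B:\sigma\subseteq\tau\}$. Thus $\mathcal B\subseteq\mathcal L$.

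If $\tau\notin\mathcal B$, let $\sigma_0$ be a maximal member of $\mathcal B$ inside $\tau$. Each member of $\tau^+$ is contained in $\sigma_0$ or disjoint from it, so it gives the same feedback on the outcomes $0$ and $\frac12\mathbf 1_{\sigma_0}$. These outcomes have different values of $\xi_u-\xi_v$ for $u\in\sigma_0$ and $v\in\tau\setminus\sigma_0$. Hence $\tau\notin\mathcal L$. ∎

Let $\Gamma$ be a triangle-free graph on $V$ with at least one edge. Apply Lemma 5 to the sets that are connected in the complement of $\Gamma$, and call the resulting game $G_\Gamma$. Its pairs that are not locally observable are exactly the edges of $\Gamma$.

Let $X_\Gamma$ be the space of pairs $(x,x')$ of probability vectors on $V$ such that $uv$ is an edge whenever $x_ux'_v>0$. Its *index* is the least $r$ for which there is a continuous map $g:X_\Gamma\to\mathbb S^r$ that is *odd*, meaning $g(x',x)=-g(x,x')$. The number $\operatorname{ind}X_\Gamma+2$ is the index form of Lovász's lower bound on the chromatic number of $\Gamma$ (Matoušek & Ziegler, 2004, Sections 4–5).

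**Theorem 3.** $\kappa(G_\Gamma)=\operatorname{ind}X_\Gamma+2$.

*Proof.* Call a set a *biclique* if it induces a complete bipartite subgraph of $\Gamma$ with two nonempty sides. Since $\Gamma$ is triangle-free, the nonempty sets outside $\mathcal L$ are the bicliques, and their blocks are their sides. By Corollary 1 it suffices to compute $\chi$.

Suppose that $F_1,\dots,F_k$ color $Z$. For $(x,x')\in X_\Gamma$ put $z=\mathbf 1-x/\|x\|_\infty-x'/\|x'\|_\infty$. Let $E_j$ consist of the pairs for which $(z,a)\in F_j$ for some maximizer $a$ of $x$. Let $E_j'$ be its image under swapping $x$ and $x'$. The $E_j$ are closed and cover $X_\Gamma$, and $E_j\cap E_j'=\emptyset$.

Put $g_j=\operatorname{dist}(\cdot,E'_j)-\operatorname{dist}(\cdot,E_j)$, or $g_j=0$ if $E_j$ is empty. The map $g$ is odd, and every value has both a positive and a negative coordinate. Subtracting the mean and normalizing gives an odd map to $\mathbb S^{k-2}$.

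Conversely, let $g$ be a continuous odd map into the unit sphere of $\mathbf 1^\perp\subset\mathbb R^k$. Let $\mathcal M$ consist of the nonempty subsets of bicliques, and color $(z,a)\in Z_{\mathcal M}$ as follows.

- If $\{v:z_v<1\}$ is a biclique, let $x$ and $x'$ be the normalized restrictions of $\mathbf 1-z$ to the side containing $a$ and to the other side. Use the colors $j$ maximizing $g_j(x,x')$.
- Otherwise use all colors.

The first case is relatively open and $(x,x')$ is continuous on it, so the colors are closed. Conflicting points receive the maximizers and the minimizers of one nonconstant vector, so they share no color. Lemma 1 gives $\chi\le k$. ∎

*Remark 2.* No point-local game of $G_\Gamma$ has more than two blocks. Yet the five-cycle needs three regions, because $X_\Gamma$ is a circle. The Kneser graph of $r$-subsets of a $(3r-1)$-set is triangle-free and needs $r+1$ regions, by Lovász's theorem. In the other direction, graphs without 3- or 4-cycles have index at most 1 (Matoušek & Ziegler, 2004). Three regions then suffice, however large the chromatic number of $\Gamma$.

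### 5.3. Games with two bits of advice

**Theorem 4.** *No algorithm decides whether $\kappa(G)\le4$ for a given game with rational losses. This holds even for globally observable games in general position.*

We use Theorem 1.1(a) of Čadek et al. (2014): for a fixed triangulation of $\mathbb S^2$, it is undecidable whether a simplicial map $A\to\mathbb S^2$ extends continuously to a given finite simplicial complex $X\supseteq A$.

Let $\Lambda$ be the polyhedral 2-sphere $\{x\in\mathbb R^4:\sum_jx_j=0,\ \|x\|_1=2\}$, triangulated so that each simplex lies in a face. After subdividing, we may compose the given map with a fixed simplicial homotopy equivalence to $\Lambda$, and attach the mapping cylinder to $X$. It is therefore undecidable whether a given finite complex $Y\supseteq\Lambda$ retracts onto $\Lambda$.

*Proof of Theorem 4.* Given $Y$, we construct a building set for which $\chi\le4$ exactly when $Y$ retracts onto $\Lambda$. Lemma 5 and Corollary 1 then give the theorem.

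For $x\in\Lambda$ let $I^\pm(x)=\{j:\pm x_j>0\}$. If $x$ is in the relative interior of a simplex $s$, then $I^\pm(x)=\bigcup_{v\in s}I^\pm(v)$.

The ground set $V$ consists of the numbers $1,2,3,4$ and two items $v^+,v^-$ for each vertex $v$ of $Y$. The *shadow* of $\tau\subseteq V$ is the set of vertices having an item in $\tau$. Let $\mathcal M$ consist of the nonempty $\tau$ whose shadow is a simplex of $Y$, and is a simplex of $\Lambda$ if $\tau$ contains a number. The empty shadow counts as a simplex.

*Link* any two items of equal sign. For each vertex $v$ of $\Lambda$, also link $v^\pm$ to the numbers in $I^\pm(v)$. Let $\mathcal B$ consist of the nonempty sets that are connected by links or lie outside $\mathcal M$. This is a building set.

The blocks of $\tau\in\mathcal M$ are its linked components. Items of opposite signs lie in different blocks, because $I^+(x)$ and $I^-(x)$ are disjoint for every $x\in\Lambda$.

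*A retraction gives a coloring.* Let $f:Y\to\Lambda$ be a retraction. We color $Z_{\mathcal M}$. For a number $j$, give $(z,j)$ the color $j$. For a point $(z,v^\pm)$, let $x(z)\in Y$ have barycentric coordinates proportional to $(2-z_{u^+}-z_{u^-})_u$.

- If $x(z)\in\Lambda$, use the colors $I^\pm(v)$.
- Otherwise use the colors $j$ maximizing $\pm f_j(x(z))$.

Now take the closure of each color. Every color of $(z,v^\pm)$ still lies in $I^\pm(f(x(z)))$. So items of opposite signs never share a color at the same $z$.

If $z_j=0$ for a number $j$, then only the first rule is used near $(z,v^\pm)$, by the definition of $\mathcal M$. Hence $(z,v^\pm)$ has color $j$ only if $v^\pm$ is linked to $j$. Distinct numbers have distinct colors, and items of equal sign do not conflict. Lemma 1 gives $\chi\le4$.

*A coloring gives a retraction.* Let $F_1,\dots,F_4$ color $Z$. When the zero set of $z$ is $\{1,2,3,4\}$, the four points $(z,j)$ conflict pairwise, so each has exactly one color. Such $z$ form a connected set, on which these colors are therefore constant. After renaming the colors and passing to limits,
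$$(z,j)\in F_j\quad\text{whenever }z_1=z_2=z_3=z_4=0.\tag{16}$$

For $x\in Y$ with barycentric coordinates $\alpha$, define $z(x)$ by
$$z_{v^\pm}=1-\alpha_v/\|\alpha\|_\infty,\qquad z_j=\min\{1,\operatorname{dist}(x,\Lambda)\}.$$
This map is continuous, and the zero set of $z(x)$ lies in $\mathcal M$. Let $E_j^\pm$ be the closed set of $x$ such that $(z(x),v^\pm)\in F_j$ for some $v$. Then $E_j^+\cap E_j^-=\emptyset$, and each of the families $(E^+_j)_j$ and $(E^-_j)_j$ covers $Y$. If $x\in\Lambda\cap E_j^\pm$, then (16) places $j$ in the block of the items of sign $\pm$, so $\pm x_j>0$.

By Urysohn's lemma, choose a continuous $g:Y\to\mathbb R^4$ with $g_j=\pm1$ on $E_j^\pm$. Every $g(x)$ has a positive and a negative coordinate. For $x\in\Lambda$, so does every point of the segment from $g(x)$ to $x$. Subtract the mean and rescale to $\ell_1$-norm 2. This gives a map $Y\to\Lambda$ whose restriction to $\Lambda$ is homotopic to the identity. The homotopy extension property turns it into a retraction. ∎

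### 5.4. A chain of observers

Our last example shows that $\gamma$ in Theorem 2 cannot be a universal constant. Fix $k\ge1$. The outcomes are $\xi\in\{0,\frac12\}^{k+1}$ and the actions are $0,\dots,k+1$. Action 0 has loss 1, and action $i\ge1$ has loss $\xi_i$. Action $i$ reveals $(\xi_l)_{l>i}$. This game is globally observable and in general position.

**Theorem 5.** *In this game, $R_T^{(k)}=\widetilde\Theta\big(T^{2^k/(2^{k+1}-1)}\big)$.*

The same exponents, and the square-root recursion behind them, occur in batched bandits (Perchet et al., 2016). Lattimore (2022) found the exponent $4/7$ for a different notion of regret.

*Proof.* Let $B=T^{1/(2-2^{-k})}$ and $\varepsilon_j=B^{2^{-j}-1}$, so that $\varepsilon_0=1$, $B\varepsilon_{j+1}^2=\varepsilon_j$ and $\varepsilon_k=B/T$.

For the lower bound, define product distributions $q_1,\dots,q_{k+1}$. Under $q_a$, the mean of $\xi_{k+1}$ is $\frac14$. For $l\le k$, the mean of $\xi_l$ is $\frac14-\varepsilon_l$ if $l=a$, and $\frac14+\varepsilon_l$ otherwise. Two of these, $q_a$ and $q_b$, share a region.

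Each action $i\le k$ has gap at least $\varepsilon_i/2$ at one of them, and $\|S_i(q_a-q_b)\|=O(\varepsilon_{i+1})$. Action $k+1$ observes nothing and has gap at least $\varepsilon_k$ at one of them. Lemma 4 gives regret $\Omega(B)$.

For the upper bound, call $p$ *tight* if $\delta_l(p)\le a(p)\varepsilon_l$ for all $1\le l<a(p)$. Put a tight $p$ in $D_{\min(a(p),k)}$, and any other $p$ in $D_{a(p)-1}$. Suppose that $Q\subseteq D_m$ is $(C_1B\log T,T)$-ambiguous, with $C_1$ large, and write $\lambda_i=\lambda_i(Q)$.

Since $\lambda_{m+1}>0$, some $q\in Q$ has $a(q)=m$. This $q$ is tight, so $\delta_l(q)\le m\varepsilon_l$ for $1\le l\le m$.

We show by induction that $\lambda_l\le(m+1)\varepsilon_l$ for $0\le l\le m$. The case $l=0$ is clear. For $l\ge1$, we have $\delta_l=\mathbb E\xi_l-\min_{v\ge l}\mathbb E\xi_v$ on $Q$, and action $l-1$ observes all these coordinates. By (5) and the induction hypothesis, $\delta_l$ varies on $Q$ by at most $C\sqrt{\varepsilon_{l-1}/(C_1B)}\le\varepsilon_l$. This completes the induction.

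If $m=k$, the bound $\lambda_k\le(k+1)B/T$ contradicts (5). If $m<k$, the bounds show that every point of $Q$ is tight. Then $a(p)=m$ on $Q$ and $\lambda_m=0$, again contradicting (5). Lemma 2 completes the proof. ∎

We leave open which other exponents occur for $k<\chi(G)$, and how to characterize $\kappa(G)$ without general position.

## References

- Abbasi-Yadkori, Y., Pacchiano, A., and Phan, M. Regret balancing for bandit and RL model selection. arXiv:2006.05491, 2020.
- Bartók, G., Pál, D., and Szepesvári, Cs. Minimax regret of finite partial-monitoring games in stochastic environments. *COLT*, 2011.
- Bartók, G., Zolghadr, N., and Szepesvári, Cs. An adaptive algorithm for finite stochastic partial monitoring. *ICML*, 2012. arXiv:1206.6487.
- Bartók, G., Foster, D., Pál, D., Rakhlin, A., and Szepesvári, Cs. Partial monitoring—classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 2014.
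- Blondal, A., Hatami, H., Hatami, P., Lalov, C., and Tretiak, S. Simplicial covering dimension of extremal concept classes. arXiv:2511.11819, 2025.
- Čadek, M., Krčál, M., Matoušek, J., Vokřínek, L., and Wagner, U. Extendability of continuous maps is undecidable. *Discrete & Computational Geometry*, 2014. arXiv:1302.2370.
- Chase, Z., Chornomaz, B., Moran, S., and Yehudayoff, A. Local Borsuk–Ulam, stability, and replicability. arXiv:2311.01599, 2023.
- Foster, D. J., Golowich, N., and Han, Y. Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*, 2023.
- Kirschner, J., Lattimore, T., and Krause, A. Linear partial monitoring for sequential decision making: algorithms, regret bounds and applications. *JMLR*, 2023.
- Lattimore, T. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. arXiv:2202.10997, 2022.
- Lattimore, T. and Szepesvári, Cs. Cleaning up the neighborhood: a full classification for adversarial partial monitoring. *ALT*, 2019.
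- Lattimore, T. and Szepesvári, Cs. *Bandit Algorithms*. Cambridge University Press, 2020.
- Lovász, L. Kneser's conjecture, chromatic number, and homotopy. *Journal of Combinatorial Theory, Series A*, 1978.
- Matoušek, J. and Ziegler, G. M. Topological lower bounds for the chromatic number: a hierarchy. *Jahresbericht der DMV*, 2004. arXiv:math/0208072.
- *Minimum information for bounded regret: greedy maximum-likelihood learning with deterministic feedback.* arXiv:2612.30808, 2026.
- Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. Batched bandit problems. *Annals of Statistics*, 2016.
- Postnikov, A. Permutohedra, associahedra, and beyond. *International Mathematics Research Notices*, 2009.
- Shufaro, I., Merlis, N., Weinberger, N., and Mannor, S. On bits and bandits: quantifying the regret-information trade-off. *ICLR*, 2025.
- Smale, S. On the topology of algorithms, I. *Journal of Complexity*, 1987.
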